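# An area law for the efficiency of blockwise estimators in a class of multivariate normal models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block approximations to a Gaussian likelihood treat each block of sites separately and link the blocks through a few summaries, such as their means. We determine how much Fisher information any such method can retain for a given number of bits exchanged, allowing nonlinear summaries, any number of blocks and any number of rounds. The data are one realization of a centred Gaussian field with a scalar parameter, observed at separated sites. The covariance matrix is bounded below, and both it and its derivative decay exponentially. For an arbitrary partition, the optimal trade-off equals a sum of explicit finite-dimensional minima over patches of the interfaces between blocks, up to an explicit error. For large polyhedral blocks in two or more dimensions, the error is of smaller order than the interface area. To that order, a hybrid score built on noisy linear summaries of the interfaces is optimal, and summaries that are short compared with the area gain nothing over the best combination of local statistics. For a lattice autoregression divided into $k\times k$ blocks, we find the best attainable efficiency up to $o(1/k)$.

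*AMS subject classification:* 62M30; 62B10; 62F12; 62H11

*Keywords:* Approximate likelihood; Block summaries; Communication constraints; Fisher information; Hybrid estimator; Spatial statistics

## 1. Introduction

A common model for spatial data is

$$X\sim \mathcal N(0,\Sigma(\theta)),\tag{1}$$

where $X$ collects the values of a random field at $N$ sites. When $\Sigma(\theta)$ is too large to factor, one may divide the sites into $B$ blocks and work with one block at a time. Caragea and Smith [5] compared three ways of doing so:

1. The big blocks method uses the likelihood of the block means.
2. The small blocks method adds the log-likelihoods of the blocks.
3. The hybrid method adds the log-likelihood of the means to those of the blocks given their means.

Their calculations for autoregressions showed, unexpectedly, that the third method hardly improves on the second. They raised the possibility of conditioning on other summaries and left it open.

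This paper asks what the best summaries are, and how efficient any method can be that works on the blocks separately. A real number can encode a whole block, so we measure summaries in bits. We place no other restriction on them.

We answer the question for short-range fields at separated sites, in the sense of condition (E) in Section 3. Stationarity is not needed. Theorem 1 shows that the optimal trade-off between lost information and bits exchanged decomposes over the interfaces between blocks. Each piece is an explicit minimum over a pair of matrices. The error is controlled by the number of sites near junctions and patch edges, together with logarithmic terms for each block and patch.

For large polyhedral blocks in dimension $d\ge2$, this has three consequences.

- A hybrid estimating function is optimal to the order of the interface area, provided its summaries describe the interfaces.
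- Each bit recovers at most a constant amount of information beyond that in suitable local statistics. Hence no bounded number of summaries per block, at ordinary numerical precision, can reduce the leading term of the loss.
- For isotropic fields and isotropic random designs, the expected optimal trade-off depends on the partition, to leading order, only through its interface area.

Most theory for approximate spatial likelihoods concerns a particular approximation. Examples are the conditional approximations of Vecchia [17] and Stein et al. [16], studied asymptotically by Kang et al. [14], and the likelihoods for adjacent pairs of blocks of Eidsvik et al. [7].

Limits on all methods come from information theory. Zhang and Berger [20] and Han and Amari [13] constructed estimators from compressed versions of two correlated sequences. Combining noisy summaries with local statistics, as we do, is their idea. Hadar et al. [11] studied two interacting parties observing independent replicates of a correlated pair, and found the sharp constant at independence. Rahmani et al. [15] obtained minimax orders for several parties, again with replicates. Barnes et al. [3] bounded Fisher information for many machines holding independent data. To our knowledge, no sharp bound was available for many dependent blocks of a single realization.

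The main obstacle is that one bit may say something about several interfaces at once. Merging the blocks into two groups does not resolve this: in a honeycomb, two groups are separated along at most two thirds of the interior interface. We overcome it with an inequality that divides both the length and the loss of any procedure among all pairs of blocks.

Section 2 develops this splitting method. Section 3 states and proves the main theorem and derives its consequences. Section 4 treats the lattice autoregression of [5], and Section 5 discusses the scope of the results.

## 2. The "splitting method"

The method has three parts: a description of blockwise procedures (Section 2.1), an inequality for one pair of blocks (Section 2.2), and the inequality that separates the pairs (Section 2.3).

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Logarithms are natural.

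### 2.1. Blockwise procedures and the information sandwich

Let $\theta$ be scalar and let a dot denote differentiation in $\theta$. All quantities are evaluated at one fixed value of $\theta$. Put $Q=\Sigma^{-1}$. The score is $S=-\frac12X^T\dot QX+\text{const}$, and the Fisher information is $\mathcal I=ES^2$.

A *blockwise procedure* writes bits on a common record, one at a time. It may use a random variable $\Omega$ that is independent of the data and known to all blocks. The variable $\Omega$ and the bits already written determine whether to stop and, if not, which block $b$ writes next. The new bit is any measurable function of these and of the observations $X_b$ in that block. The procedure may be tuned to $\theta$, as any evaluation of a pseudo-score is.

Let $M$ consist of $\Omega$ and the final record. The *length* $L$ is $\log 2$ times the expected number of bits. The Fisher information in $M$ is $\mathcal I_M=E\{E(S\mid M)^2\}$, so the *loss* is

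$$\mathcal I-\mathcal I_M=\min_g E\{S-g(M)\}^2 .$$

An estimating function $g(M)$ has sandwich information $\operatorname{Cov}(g,S)^2/\operatorname{Var}g$. This lies between $\mathcal I-\operatorname{Var}(S-g)$ and $\mathcal I_M$. Thus $\mathcal I_M/\mathcal I$ is the best efficiency available from $M$, in the sense used in [5].

The three pseudo-scores of [5] are blockwise procedures once the block means and block contributions are rounded. With blocks of size $K$ and precision polynomial in $K$, their length is $O(B\log K)$.

We describe the trade-off by

$$\mathcal J(\lambda)=\inf\{\mathcal I-\mathcal I_M+\lambda L\},\qquad\lambda>0,$$

where the infimum is over all blockwise procedures.

Two standard facts hold under any law of $X$. First, given $\Omega$, the probability of a record has the form $\prod_b a_b(X_b)$. Second,

$$\sum_b I(M;X_b\mid X_{-b})\le L,\tag{2}$$

where $X_{-b}$ denotes the other blocks. Indeed, given $\Omega$, $X_{-b}$ and the past, only the bits written by $b$ are random.

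### 2.2. One pair of blocks

Consider a centred Gaussian vector $(X_1,X_2)$ with precision matrix $Q$. Set

$$Y=Q_{11}^{1/2}X_1,\quad Z=Q_{22}^{1/2}X_2,\quad H=-Q_{11}^{-1/2}Q_{12}Q_{22}^{-1/2},\quad A=-Q_{11}^{-1/2}\dot Q_{12}Q_{22}^{-1/2}.\tag{3}$$

Then $\|H\|<1$, and $(Y,Z)$ has density proportional to $\exp(-\frac12|y|^2-\frac12|z|^2+y^THz)$. The score is $s=Y^TAZ$ plus a function of $Y$ plus a function of $Z$.

For a pair $\Lambda=(\Lambda_1,\Lambda_2)$ of positive semidefinite matrices, let $P_i=\mathrm{Id}+\Lambda_i$ and let $W$ solve

$$P_1WP_2+HW^TH=A.\tag{4}$$

Define

$$v(\Lambda)=\operatorname{tr}(W^TA),\qquad c(\Lambda)=\tfrac12\log(\det P_1\det P_2),\qquad J_\lambda(A,H)=\min_\Lambda\{v(\Lambda)+\lambda c(\Lambda)\}.\tag{5}$$

**Lemma 1.** *Suppose $\|H\|\le\rho<1$ and $\|A\|\le a$. Then (4) has a unique solution, and the following hold for all $\Lambda$, with $C=C(\rho,a)$.*

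*(a) $\|W\|\le C$, $\|W\|_2\le C\|A\|_2$, and $C^{-1}\|A\|_2^2\le v(0)\le C\|A\|_2^2$.*

*(b) Let $(A',H')$ obey the same bounds, and put $\varepsilon=\|A-A'\|_2+\|H-H'\|_2$. Then $\|W-W'\|_2\le C\varepsilon$ and $|v(\Lambda)-v'(\Lambda)|\le C\varepsilon(\|A\|_2+\|A'\|_2)$. The last bound also holds for the difference of the $J_\lambda$.*

*(c) $v(\Lambda)\ge v(0)-Cc(\Lambda)$.*

**Proof.** In either norm, $W\mapsto HW^TH$ has norm at most $\rho^2$, and $W\mapsto P_1^{-1}WP_2^{-1}$ is a contraction. Both maps are self-adjoint for the trace inner product. This gives uniqueness and (a). Subtracting the two versions of (4) gives (b).

For (c), replace $P_i$ by $P_i^t$, $0\le t\le1$, and put $\hat W=P_1^{t/2}WP_2^{t/2}$. This matrix solves (4) with $\Lambda=0$ and with $A,H$ multiplied on the left by $P_1^{-t/2}$ and on the right by $P_2^{-t/2}$. Hence $\|\hat W\|\le C$, and

$$\frac{dv}{dt}=-\operatorname{tr}\{\hat W^T(\log P_1)\hat W\}-\operatorname{tr}\{\hat W(\log P_2)\hat W^T\}\ge-2C^2c(\Lambda).\qquad\square$$

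Call a random variable $M$ *rectangular* if the conditional densities of $(Y,Z)$ given $M$ have the form $a(y)b(z)e^{y^THz}$. For such $M$ put

$$\alpha(M)=I(M;Y\mid Z),\quad \beta(M)=I(M;Z\mid Y),\quad V(M)=\inf_{f,g}E\{s-f(Y,M)-g(Z,M)\}^2,$$

where $f$ and $g$ are square integrable.

**Lemma 2.** *The infimum of $V(M)+\lambda\{\alpha(M)+\beta(M)\}$ over rectangular $M$ equals $J_\lambda(A,H)$. Moreover, $J_\lambda$ is additive over direct sums. In particular, it is unchanged when zero rows or columns are added to both matrices.*

The proof uses the doubling argument of Geng and Nair [9]. The conditioning in Step 2 is the one used for direct sums in communication complexity [1].

**Proof.** *Step 1: linear summaries.* Let

$$U_1=\Lambda_1^{1/2}Y+\epsilon_1,\qquad U_2=\Lambda_2^{1/2}Z+\epsilon_2,\tag{6}$$

with independent standard normal noise. Given $U=(U_1,U_2)$, the pair $(Y,Z)$ has a normal density $p$ with precision

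$$P=\begin{pmatrix}P_1&-H\\-H^T&P_2\end{pmatrix}.$$

So $U$ is rectangular, and $\alpha(U)+\beta(U)=c(\Lambda)$. Write $(\xi,\eta)=-\nabla\log p$, that is,

$$\xi=P_1Y-HZ-\Lambda_1^{1/2}U_1=Y-HZ-\Lambda_1^{1/2}\epsilon_1,\qquad \eta=Z-H^TY-\Lambda_2^{1/2}\epsilon_2 .$$

With $\mathcal D=\sum_{i,j}W_{ij}\partial_{y_i}\partial_{z_j}$, set

$$r=\mathcal Dp/p=\xi^TW\eta+\operatorname{tr}(W^TH).\tag{7}$$

Integrating over $y$ or over $z$ shows that $r$ is orthogonal to all functions of $(Y,U)$ and to all functions of $(Z,U)$. By (4), $s-r$ is a sum of two such functions. Integration by parts then gives $V(U)=Er^2=E(sr)=v(\Lambda)$. The infimum is therefore at most $J_\lambda$.

*Step 2: two independent pairs.* Let $(Y_1,Z_1)$ and $(Y_2,Z_2)$ be independent, let $s=s_1+s_2$, and let $M$ be rectangular for $((Y_1,Y_2),(Z_1,Z_2))$. Then $M_1=(M,Z_2)$ is rectangular for the first pair, and $M_2=(M,Y_1)$ is rectangular for the second. Given $\mathcal G=\sigma(M,Y_1,Z_2)$, the vectors $Z_1$ and $Y_2$ are independent. The chain rule therefore gives

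$$\alpha(M)=\alpha(M_1)+\alpha(M_2),\qquad \beta(M)=\beta(M_1)+\beta(M_2).$$

The same independence gives

$$E(s-f-g)^2\ge E\operatorname{Var}(s_1-g\mid\mathcal G)+E\operatorname{Var}(s_2-f\mid\mathcal G)\ge V(M_1)+V(M_2).$$

For the last inequality, note that $g$ is a function of $(Z_1,M_1)$ and $E(s_1-g\mid\mathcal G)$ is a function of $(Y_1,M_1)$, and similarly for the second term. Additivity of $J_\lambda$ will follow from this step once the first assertion is proved.

*Step 3: near-optimal conditional laws are nearly normal.* Choose a minimizing sequence $M_n$ along which $(\alpha,\beta)$ converges to a point $(\alpha^*,\beta^*)$ of largest possible Euclidean norm. Such a point exists because the set of possible limits is compact.

Take an independent copy $(\tilde Y,\tilde Z,\tilde M_n)$. Put $Y_\pm=(Y\pm\tilde Y)/\sqrt2$, $Z_\pm=(Z\pm\tilde Z)/\sqrt2$ and $\hat M=(M_n,\tilde M_n)$. The two new pairs are independent copies of $(Y,Z)$, and the rotation preserves the sum of the two bilinear forms, both for $H$ and for $A$. So $\hat M$ is rectangular for the doubled problem. Its $\alpha$ and $\beta$ are twice those of $M_n$, and its $V$ is at most twice that of $M_n$.

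Step 2 now produces two minimizing sequences whose values of $(\alpha,\beta)$ average to those of $M_n$. By strict convexity of the squared norm, both converge to $(\alpha^*,\beta^*)$. Taking the pairs in both orders shows that $I(\hat M;Y_\pm\mid Z_+,Z_-)\to\alpha^*$, while $I(\hat M;Y_+,Y_-\mid Z_+,Z_-)\to2\alpha^*$. Hence

$$I(Y_+;Y_-\mid\hat M,Z_+,Z_-)\to0,\tag{8}$$

and likewise with $Y$ and $Z$ exchanged.

Let $\nu_n$, $\kappa_n$ and $\kappa_n'$ be the conditional laws of $(Y,Z)$ given $M_n$, of $Y$ given $(M_n,Z)$, and of $Z$ given $(M_n,Y)$. These random measures have fixed means, so they are tight. Passing to a subsequence and a Skorokhod representation, we may assume that

$$(Y_n,Z_n,\nu_n,\kappa_n,\kappa_n')\to(Y,Z,\nu,\kappa,\kappa')\quad\text{a.s.}$$

Mutual information is weakly lower semicontinuous. By (8) and Fatou's lemma, for almost every pair of independent copies $\kappa,\tilde\kappa$, the sum and difference of independent draws from them are independent. By the Kac–Bernstein theorem [8], two independent vectors with this property are normal with the same covariance. So $\kappa$ is normal with a nonrandom covariance.

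Lower semicontinuity also gives $E\,\mathrm{KL}(\kappa\,\|\,\mathcal N(HZ,\mathrm{Id}))\le\alpha^*$. The covariance is therefore nonsingular; call it $P_1^{-1}$. The identity $E\int|y-HZ|^2\kappa(dy)=\dim Y$ holds because the joint law of $Z_n$ and a draw from $\kappa_n$ does not depend on $n$. Thus $\frac12\log\det P_1\le\alpha^*$. In the same way $\kappa'$ has covariance $P_2^{-1}$, with $\frac12\log\det P_2\le\beta^*$.

Rectangularity gives

$$\nu_n=\gamma_n\,e^{y^THz}\sigma_n(dy)\sigma'_n(dz),\qquad \sigma_n=e^{-y^THZ_n}\kappa_n,\quad\sigma_n'=e^{-Y_n^THz}\kappa_n' .$$

The measures $\sigma_n,\sigma_n'$ converge vaguely to measures $\sigma,\sigma'$ with Gaussian-shaped densities. Since $\nu_n\to\nu$, the constants $\gamma_n$ have a finite positive limit, and $\nu$ is normal with precision $P$. The mean of $\nu$ is the law of $(Y,Z)$, so $P^{-1}\preceq\operatorname{Cov}(Y,Z)$. Hence $\Lambda_i=P_i-\mathrm{Id}\succeq0$, and $c(\Lambda)\le\alpha^*+\beta^*$.

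*Step 4: the residual variance in the limit.* Put $V(\nu)=\inf_{f,g}\int\{s-f(y)-g(z)\}^2d\nu$. This is a Borel function of $\nu$, since a countable family of continuous $f,g$ suffices. Also $V(M_n)\ge EV(\nu_n)$. By Fatou's lemma it remains to show that $\liminf V(\nu_n)\ge v(\Lambda)$ almost surely.

Let $p$ be the density of $\nu$, and let $\Phi$ be a finite sum of products of smooth compactly supported functions of $y$ and of $z$. Then $\psi=\mathcal D\Phi/p$ equals $e^{-y^THz}$ times a finite sum of products $u(y)u'(z)$, where $u,u'$ are continuous, compactly supported and satisfy $\int u\,d\sigma=\int u'd\sigma'=0$.

Subtract multiples of a fixed bump function to centre each factor under $\sigma_n$ or $\sigma_n'$. These multiples tend to zero. The resulting $\psi_n$ converge uniformly to $\psi$, and they are orthogonal in $L^2(\nu_n)$ to every $f(y)+g(z)$. Therefore

$$V(\nu_n)\ge\int(2s\psi_n-\psi_n^2)\,d\nu_n\to\int(2s\psi-\psi^2)\,d\nu .$$

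Finally, obtain $\Phi$ from $p$ by replacing $e^{y^THz}$ with a Taylor polynomial and multiplying by smooth cut-offs in $y/t$ and $z/t$. Letting the degree and then $t$ tend to infinity gives $\psi\to r$ in $L^2(\nu)$. The right side then tends to $v(\Lambda)$. $\square$

### 2.3. Splitting a record among many blocks

Suppose that for each $b<c$ we have a Gaussian pair $(X_{bc},X_{cb})$, possibly with empty components, and that these pairs are independent. Block $b$ holds $X_b=(X_{bc})_{c\ne b}$. Let $s_{bc}$ be a bilinear form in the pair, and put $s=\sum_{b<c}s_{bc}$. The graph formed by the nonempty pairs is arbitrary.

**Proposition 3.** *For every blockwise procedure $M$ there are variables $M_{bc}$, each rectangular for its own pair, such that*

$$\sum_{b<c}\{\alpha(M_{bc})+\beta(M_{bc})\}\le L,\qquad \sum_{b<c}V(M_{bc})\le E\Big\{s-\sum_b g_b(X_b,M)\Big\}^2$$

*for all square integrable $g_b$.*

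**Proof.** For $b\ne c$ define the revealed and hidden variables

$$\mathcal O_{b,c}=\big(X_{be}:e<c;\ \ X_{eb}:e>c\big),\qquad \mathcal U_{b,c}=(X_{be}:e\ge c).$$

Thus $\mathcal O_{b,c}$ contains one end of every other pair that involves $b$. Put $M_{bc}=(M,\mathcal O_{b,c},\mathcal O_{c,b})$.

Given $M$, the density of the data is a product of one factor for each block and one for each pair. The factors involving $\mathcal U_{b,c}$ are that of block $b$ and those of the pairs $\{b,e\}$ with $e\ge c$. This has two consequences.

(i) Given $M$ and all variables outside $\mathcal U_{b,c}$, the law of $\mathcal U_{b,c}$ depends only on $(M,\mathcal O_{b,c},X_{cb})$.

(ii) Given $M_{bc}$, the density of $(\mathcal U_{b,c},\mathcal U_{c,b})$ is the density of the pair $\{b,c\}$ times a function of $\mathcal U_{b,c}$ times a function of $\mathcal U_{c,b}$. So $M_{bc}$ is rectangular.

By (i) and the independence of the pairs,

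$$I(M_{bc};X_{bc}\mid X_{cb})=I\big(M;X_{bc}\mid X_{-b},(X_{be})_{e<c}\big).$$

Summing over $c$ gives $I(M;X_b\mid X_{-b})$. The first inequality now follows from (2).

Let $r_{bc}$ be the residual of $s_{bc}$ after projection on the closed span of the functions of $(X_{bc},M_{bc})$ and of $(X_{cb},M_{bc})$. Then $Er_{bc}^2=E(r_{bc}s_{bc})=V(M_{bc})$. By (i), $r_{bc}$ is orthogonal to every function of $M$ and the data that does not involve $\mathcal U_{b,c}$. By symmetry, it is also orthogonal to every such function that does not involve $\mathcal U_{c,b}$. In particular, it is orthogonal to each $g_e(X_e,M)$ and to each $s_{b'c'}$ of a different pair.

The residuals are also mutually orthogonal. Take distinct pairs $b<c$ and $b'<c'$, labelled so that either $c'<c$, or $c'=c$ and $b'<b$.

- If $c'<c$, every variable $X_{ef}$ entering $r_{b'c'}$ has $f\le c'$. None belongs to $\mathcal U_{b,c}$.
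- If $c'=c$, the only variables of block $c$ entering $r_{b'c}$ are the $X_{cf}$ with $f\le b'$. None belongs to $\mathcal U_{c,b}$.

Bessel's inequality gives the second assertion. $\square$

## 3. Application of the splitting method to short-range Gaussian fields

### 3.1. Patches and the main result

Let the sites be points of $\mathbb R^d$ at mutual distances at least 1. Assume that, for some constant $C_0$,

$$\Sigma\succeq C_0^{-1}\mathrm{Id},\qquad|\Sigma_{ij}|+|\dot\Sigma_{ij}|\le C_0e^{-|i-j|/C_0}.\tag{E}$$

A Matérn covariance with fixed parameters satisfies (E) uniformly over such designs. For the lower bound, see [18, Chapter 12].

Divide the sites in any way into $B$ blocks, each containing at most $K$ sites, where $K\ge3$. Put $w=(\log K)^4$, and call the set of sites within distance $w$ of a site its *neighbourhood*. An *interface site* is one whose neighbourhood is not contained in a single block. Let $N_1$ be the number of interface sites.

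Choose $m$ disjoint sets of sites $F$, called *patches*, each contained in the union of two designated blocks. An interface site is *uncovered* if its neighbourhood lies in no patch. Let $N_0$ be the number of uncovered sites, and put

$$R=N_0+(B+m)\log K .$$

Apply (3) to the marginal law of $X_F$, divided between its two blocks. This gives matrices $A_F,H_F$, and by (5) the quantities $v_F(\Lambda)$ and $J_F(\lambda)$.

**Theorem 1.** *Under (1) and (E), for every partition, every family of patches and every $\lambda>0$,*

$$\Big|\mathcal J(\lambda)-\sum_FJ_F(\lambda)\Big|\le C\big(\sqrt{N_1R}+R\big),$$

*where $C$ depends only on $d$, $C_0$ and $\lambda$. The upper bound on $\mathcal J(\lambda)$ is attained by a coded version of the hybrid score (12) below.*

Both $\mathcal J(\lambda)$ and the sum lie between 0 and $CN\le CBK$. The bound is therefore trivial for bounded $K$, and we assume that $K$ is large. Throughout the proof, $\delta$ denotes a quantity of size $CK^{-2}$, so that $N\delta\le CB$.

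### 3.2. Locality

For a set of sites $D$, write $Q^D=(\Sigma_{DD})^{-1}$. All these matrices have spectra in a fixed compact subset of $(0,\infty)$. Consequently, every pair $(A,H)$ below satisfies the hypotheses of Lemma 1 with uniform constants. The next lemma uses the polynomial argument of Demko et al. [6].

**Lemma 4.** *Let $G$ be a product of a bounded number of submatrices of $\Sigma$, $Q^D$, $\dot Q^D$ and $(Q^D_{D'D'})^{-1/2}$, where $D'\subset D$ are sets of sites. Then $\|G\|\le C$, and $G$ is within $\delta$ in operator norm of a matrix with the following property. Its row $i$ vanishes beyond distance $w/10$ from $i$, and depends on the index sets in the formula for $G$ only through their intersections with that ball.*

**Proof.** Let $q=\lceil(\log K)^{5/4}\rceil$. Deleting the entries of $\Sigma$ and $\dot\Sigma$ at distances beyond $q$ costs $Ce^{-q/C}$ in operator norm. So does replacing $t^{-1}$ and $t^{-1/2}$ by fixed approximating polynomials of degree $q$ on an interval containing the spectra. We use $\dot Q^D=-Q^D\dot\Sigma_{DD}Q^D$. The substitutions are nested at most twice, so the resulting expression has range at most $Cq^3\le w/10$. $\square$

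We shall repeatedly use the following consequence. If the approximants of two such matrices agree outside $n$ rows, their squared Frobenius distance is at most $C(n+\delta^2\times\text{number of rows})$.

For instance, the rows and columns of $A_F$ and $H_F$ at non-interface sites vanish in the approximants. Hence

$$\sum_F\|A_F\|_2^2\le C(N_1+B).\tag{9}$$

### 3.3. Lower bound for all blockwise procedures

The plan is to reveal enough additional information to make the patches exactly independent. The use of shared Gaussian noise to alter a dependence structure also appears in [11].

Let $F^\circ$ consist of the sites $i$ such that every site within distance $w/2$ of $i$ belongs to $F$. Put $D=\bigcup_FF^\circ$. Distinct sets $F^\circ$ are more than $w/2$ apart. By Lemma 4, the matrix $Q^\circ=\bigoplus_FQ_{F^\circ F^\circ}$ satisfies $\|Q_{DD}-Q^\circ\|\le\delta$. Hence $\Gamma=Q^\circ+\delta\,\mathrm{Id}-Q_{DD}$ is positive semidefinite. Reveal

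$$G=\big(X_{D^c},\ \Gamma^{1/2}X_D+\epsilon\big),$$

where $\epsilon$ is independent standard normal noise. Given $G$, the vector $X_D$ is normal with precision $Q^\circ+\delta\,\mathrm{Id}$. The vectors $X_{F^\circ}$ are thus conditionally independent.

Decompose the score as

$$S=s+\sum_bh_b(X_b,G)+e.$$

Here $s$ is the sum over $F$ of the terms joining the two sides of $F^\circ$. The term $e$ is the centred quadratic form joining different sets $F^\circ$. Terms involving $D^c$ are at most linear in $X_D$ given $G$, so they are included in the $h_b$. Lemma 4 gives $Ee^2\le CN\delta^2$.

Fix a blockwise procedure. Conditionally on $G$ it is still a blockwise procedure, and its conditional length averages to $L$. Group the sets $F^\circ$ according to their pair of blocks. Apply Proposition 3 conditionally on $G$, and then apply Lemma 2, including its additivity, to each pair. The conditional means change $s$ only by terms additive over blocks. We obtain

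$$E\{S-E(S\mid M)-e\}^2+\lambda L\ge\sum_FJ_\lambda(A_F^\circ,H_F^\circ),$$

where $A_F^\circ,H_F^\circ$ come from (3) with precision $Q_{F^\circ F^\circ}+\delta\,\mathrm{Id}$ and derivative $\dot Q_{F^\circ F^\circ}$. The loss is at most $CN$, so removing $e$ costs at most $CN\delta\le CB$.

Pad $A_F^\circ$ and $H_F^\circ$ with zeros to the size of $A_F$. Dropping the term $\delta\,\mathrm{Id}$ changes them by $O(\delta)$ in operator norm. Now compare the approximants from Lemma 4.

- At a site whose neighbourhood lies in $F$, the rows for $F^\circ$ and for $F$ are given by the same local expression.
- At a non-interface site, both rows vanish.

Only uncovered sites remain, and therefore

$$\sum_F\big(\|A_F-A_F^\circ\|_2^2+\|H_F-H_F^\circ\|_2^2\big)\le CR.\tag{10}$$

Lemma 1(b), (9), (10) and the Cauchy–Schwarz inequality give the lower bound in Theorem 1.

### 3.4. An optimal hybrid estimator

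*Construction.* Let $F^*$ be the set of sites whose neighbourhood lies in $F$. Let $A_F^*,H_F^*$ be the restrictions of $A_F,H_F$ to rows and columns in $F^*$. Choose $\Lambda_F$ to attain $J_\lambda(A_F^*,H_F^*)$, and pad all these matrices with zeros.

The deleted rows and columns belong to non-interface or uncovered sites. So (10) also holds with stars in place of circles. Two applications of Lemma 1(b) give

$$\sum_F\{v_F(\Lambda_F)+\lambda c(\Lambda_F)\}\le\sum_FJ_F(\lambda)+C(\sqrt{N_1R}+R).\tag{11}$$

By Lemma 1(a) and (9), the left side is at most $C(N_1+B)$.

Let $S_D$ be the score of the marginal law of $X_D$. On each patch, form the summaries (6) with $\Lambda_F$ and independent noise. Let $r_F$ be the residual (7) for $(A_F,H_F,\Lambda_F)$, and put $T_F=S_F-r_F$. Given the summaries, $T_F$ is a sum of two terms, each computable within one block. The hybrid score is

$$T=\sum_bS_b+\sum_F\big(T_F-S_{F\cap b(F)}-S_{F\cap c(F)}\big),\tag{12}$$

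where $b(F)$ and $c(F)$ are the two blocks of $F$. It is the small blocks score with one correction for each patch.

*Its loss.* We have $S-T=e'+\sum_Fr_F$, where

$$e'=S-\sum_bS_b-\sum_F\big(S_F-S_{F\cap b(F)}-S_{F\cap c(F)}\big).$$

Apply Lemma 4 to the matrix of this quadratic form. At a non-interface site, the row from $S$ cancels that from $S_b$, and any row from $S_F$ cancels that from $S_{F\cap b}$. At a site in $F^*$, the row from $S$ cancels that from $S_F$, and the row from $S_b$ cancels that from $S_{F\cap b}$. Hence $\operatorname{Var}e'\le CR$.

Next, stack the vectors $(\xi,\eta)$ of all patches into $\zeta$. Then $\sum_Fr_F=\frac12\zeta^T\mathcal W\zeta+\text{const}$, where

$$\mathcal W=\bigoplus_F\begin{pmatrix}0&W_F\\W_F^T&0\end{pmatrix}.$$

Let $\Delta$ be the part of $\operatorname{Cov}\zeta$ that joins different patches. The formula for the variance of a Gaussian quadratic form gives

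$$\operatorname{Var}\sum_Fr_F=\sum_Fv_F(\Lambda_F)+\tfrac12\operatorname{tr}(\mathcal W\Delta\mathcal W\Delta).$$

The matrix $\Delta$ does not involve the noise or $\Lambda_F$. By Lemma 4, $\|\Delta\|\le C$, and its submatrix of rows in $\bigcup_FF^*$ has norm at most $\delta$.

The matrix $\mathcal W^*$ built from $A_F^*,H_F^*$ is supported on $\bigcup_FF^*$. Lemma 1(b) gives $\|\mathcal W-\mathcal W^*\|_2^2\le CR$. The trace is therefore at most $\|\mathcal W\Delta\|_2^2\le CR$. Altogether,

$$\operatorname{Var}(S-T)\le\sum_Fv_F(\Lambda_F)+C(\sqrt{N_1R}+R).\tag{13}$$

*Coding the summaries.* We use the side-information principle of Wyner and Ziv [19], in the sampling form of Braverman and Rao [4]. Consider $U_1$ on one patch, and put

$$c_1=\tfrac12\log\det P_1,\qquad \iota=\log\frac{p(U_1\mid Y)}{p(U_1\mid Z)}.$$

Let $\lambda_j$ be the eigenvalues of $\Lambda_1$. Diagonalizing shows that $\iota-c_1$ has the law of $\sum_j\{\lambda_j/(1+\lambda_j)\}^{1/2}g_jg_j'$, with independent standard normal variables $g_j,g_j'$. Hence $Ee^{t(\iota-c_1)}\le e^{2c_1t^2}$ for $0\le t\le\frac12$. It follows that

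$$P(\iota>\gamma)\le K^{-4}\quad\text{for}\quad\gamma=c_1+C\big(\sqrt{c_1\log K}+\log K\big).$$

Let $\Omega$ contain a unit-rate Poisson process of points $(u,h,t)$, with $h,t>0$. Give the points independent uniform labels from a set of size $\lceil K^4e^\gamma\rceil$. The sender chooses the point of smallest $t$ with $h\le p(u\mid Y)$ and writes its label. Its coordinate $u$ has exactly the required law of $U_1$.

The receiver chooses the earliest point with that label and with $h\le e^\gamma p(u\mid Z)$. If $\iota\le\gamma$, the sender's point qualifies. The expected number of earlier qualifying points is at most $K^{-4}$. So decoding fails with probability at most $2K^{-4}$. We treat $U_2$ in the same way, and use independent processes for all summaries.

*Coding the local terms.* Each side of $F$ rounds its part of $T_F$ to an integer and writes it modulo $2K+1$. Let $\hat T_F\in[-K,K]$ represent the sum. If both decodings succeed and $|T_F|\le K-1$, then $|\hat T_F-T_F|\le1$.

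The variable $T_F$ is a centred Gaussian quadratic with variance at most $\operatorname{Var}S_F\le CK$, so $ET_F^4\le CK^2$. These bounds give $E(\hat T_F-T_F)^2\le C$. Each block also writes $S_b-\sum_FS_{F\cap b}$, rounded to an integer, at expected cost $O(\log K)$.

To add these errors, we use the following inequality for functions of disjoint sets of sites:

$$\operatorname{Var}\sum_Dg_D(X_D)\le C\sum_D\operatorname{Var}g_D(X_D).$$

To see it, let $\Pi_D$ project onto the linear functions of $X_D$. Then $\sum_D\Pi_D\preceq C\,\mathrm{Id}$, because $\Sigma$ has bounded condition number. On the $n$th Wiener chaos, the projection onto functions of $X_D$ is $\Pi_D^{\otimes n}\preceq\Pi_D\otimes\mathrm{Id}$, and the inequality follows. It extends to independent auxiliary randomness by conditioning on $X$.

The coded score $\hat T$ therefore satisfies $\operatorname{Var}(\hat T-T)\le C(B+m)$, so (13) holds for $\hat T$ as well. Its length is at most

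$$\sum_Fc(\Lambda_F)+C\sqrt{(N_1+B)\,m\log K}+C(B+m)\log K.$$

Together with (11), this completes the proof of Theorem 1. $\square$

### 3.5. Consequences for large blocks

Put $\Delta_0=\sum_Fv_F(0)$.

**Corollary 1.** *Under the assumptions of Theorem 1, every blockwise procedure satisfies*

$$\mathcal I-\mathcal I_M\ge\Delta_0-CL-C(\sqrt{N_1R}+R).$$

*A procedure of length at most $C(B+m)\log K$ has loss at most $\Delta_0+C(\sqrt{N_1R}+R)$. Here $C$ depends only on $d$ and $C_0$.*

**Proof.** Take for $\lambda$ the constant in Lemma 1(c). Then $\Lambda=0$ is optimal on every patch, in both the original and the starred problems. $\square$

Now let $d\ge2$. Fix a face-to-face tiling of $\mathbb R^d$ by copies of finitely many convex polytopes, and dilate it by $k$. Let the blocks be the sites in any $B$ of its cells, so that we may take $K\asymp k^d$. Let $\mathcal A$ be the total area of the facets shared by these cells.

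For $4w\le\ell\le\sqrt k$, cover each shared facet, except for a margin of width $C\ell$, by disjoint cubes of side $\ell$ that it bisects. Use the sites in these cubes as patches. Counting separated sites gives

$$N_1\le CBk^{d-1}w,\qquad R\le CBk^{d-1}w^2/\ell .$$

Theorem 1 becomes

$$\mathcal J(\lambda)=\sum_FJ_F(\lambda)+O\big(Bk^{d-1}\ell^{-1/2}\log^6k\big),\tag{14}$$

uniformly in $B$. With $\ell=\sqrt k$, the error is $o(Bk^{d-1})$. By Corollary 1, no procedure of length $o(Bk^{d-1})$ improves on $\Delta_0$ at this order.

The quantity $\Delta_0$ is typically of this order. Consider a stationary field on $\mathbb Z^d$ with spectral density $f$, divided into a cubic array of cubic blocks. Let $\dot q_h$ be the Fourier coefficients of $\partial_\theta(1/f)$. By Lemma 1(a), $\Delta_0$ is comparable to the sum of squares of the entries of the $\dot Q^F$ that cross an interface. By Lemma 4, that sum is

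$$\frac{\mathcal A}{2d}\sum_h|h|_1\,\dot q_h^{\,2}+o(Bk^{d-1}).$$

Unless $\partial_\theta(1/f)$ is constant, the unavoidable loss with short summaries is thus of order $\mathcal A$. Removing any fixed fraction of it requires a length of order at least $\mathcal A$.

**Corollary 2 (area law).** *Let $d\ge2$. Suppose that the covariance is stationary and isotropic, and satisfies (E) uniformly over designs with separation 1. Let the sites come from a point process with separation 1, independent of the field, whose law is invariant under rigid motions. Then there is a function $\tau$, not depending on the tiling, such that for the partitions above and each $\lambda>0$,*

$$E\,\mathcal J(\lambda)=\tau(\lambda)\,\mathcal A+O\big(Bk^{d-5/4}\log^6k\big).$$

*The expectation is over the design, on which the procedure may depend.*

**Proof.** By invariance, $j(\ell)=\ell^{1-d}EJ_F(\lambda)$ is the same for all bisected cubes of side $\ell$. The margins have total area $O(Bk^{d-2}\ell)$. So (9) and (14) give

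$$E\mathcal J(\lambda)=j(\ell)\mathcal A+O(Bk^{d-1}\ell^{-1/2}\log^6k).$$

Apply this to two adjacent cubic blocks with $k=\ell^4$, using patch sizes $\ell$ and $\ell'\in[\ell,\ell^2]$. It gives $|j(\ell)-j(\ell')|\le C\ell^{-1/2}\log^6\ell$. Summing along $\ell,\ell^2,\ell^4,\dots$ shows that $j(\ell)=\tau(\lambda)+O(\ell^{-1/2}\log^6\ell)$ for some limit $\tau(\lambda)$. Now take $\ell=\sqrt k$. $\square$

## 4. Application to two-dimensional autoregressive processes on a lattice

### 4.1. The model and its optimal efficiency

Let $U_n$ be the covariance matrix of $n$ consecutive values of an AR(1) process with coefficient $\phi$, $|\phi|<1$, and known unit innovation variance. As in [5, Section 4], let the field have covariance $U_{nk}\otimes U_{nk}$, with $\theta=\phi$. Divide it into an $n\times n$ array of $k\times k$ blocks, where $n\ge2$. The total interface length is $\mathcal A=2n(n-1)k$. Define

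$$a(\omega)=2-\frac{1-\phi^2}{1-2\phi\cos\omega+\phi^2},$$

$$\psi(r)=\inf\Big\{\frac1\pi\int_0^\pi\frac{a(\omega)^2}{e^{2t(\omega)}+\phi^2}\,d\omega\ :\ t\ge0,\ \frac1\pi\int_0^\pi t(\omega)\,d\omega\le r\Big\}.$$

**Theorem 2.** *Fix $|\phi|<1$ and $r>0$. As $k\to\infty$, uniformly in $n\ge2$, the supremum of the efficiencies of blockwise procedures of length at most $r\mathcal A$ is*

$$1-\Big(1-\frac1n\Big)\frac{(1-\phi^2)\,\psi(r)}{k}+o\Big(\frac1k\Big).$$

*Procedures of length $o(\mathcal A)$ have efficiency at most $1-(1-1/n)/k+o(1/k)$, whatever the value of $\phi$. This value is attained with length $O(n^2\log k)$.*

**Proof.** Condition (E) holds. Take $K=k^2$, $h=\lceil2w\rceil+1$ and $k'=k-2h$. Centre a rectangular patch of size $2h\times k'$ on each shared side. Then $N_1=O(Bkw)$ and $R=O(Bw^2)$, so the error in Theorem 1 is $o(\mathcal A)$.

A patch has precision $U_{2h}^{-1}\otimes U^{-1}$, where $U=U_{k'}$. In the first factor, the only entry joining the two halves is $-\phi$. The conditional variance of either adjacent value given the other half is 1. After orthogonal changes of coordinates and deletion of zero rows and columns, (3) therefore gives

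$$H_F=\phi\,\mathrm{Id},\qquad A_F=\mathrm{Id}+\phi\,U^{1/2}(\partial_\phi U^{-1})U^{1/2}.$$

The tridiagonal form of $U^{-1}$ shows that

$$\phi\,\partial_\phi U^{-1}=U^{-1}-(1-\phi^2)\mathrm{Id}-\phi^2(e_1e_1^T+e_{k'}e_{k'}^T).$$

So $A_F$ differs from $2\,\mathrm{Id}-(\phi^{|i-j|})$ by a bounded matrix of rank at most two. By Szegő's theorem [10], its eigenvalues $a_j$ are asymptotically distributed as $a(\omega)$ with $\omega$ uniform on $[0,\pi]$.

Diagonalize $A_F$. For a scalar pair, (4) gives $v=a_j^2/(e^{2c}+\phi^2)$. The additivity in Lemma 2 then gives

$$J_F(\lambda)=\sum_j\min_{t\ge0}\Big\{\frac{a_j^2}{e^{2t}+\phi^2}+\lambda t\Big\}.$$

Theorem 1 now shows that $\mathcal J(\lambda)/\mathcal A\to\inf_{r\ge0}\{\psi(r)+\lambda r\}$ for every $\lambda>0$.

The function $\psi$ is convex and nonincreasing, because $1/(e^{2t}+\phi^2)$ is convex for $t\ge0$. The least loss is also convex and nonincreasing in the length, because two procedures can be mixed using $\Omega$. Convergence of their Legendre transforms implies that the least loss at length $r\mathcal A$ is $\mathcal A\{\psi(r)+o(1)\}$ for each $r>0$.

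For short procedures, Corollary 1 applies with $\Delta_0=\mathcal A\{\psi(0)+o(1)\}$. The mean of $a(\omega)^2$ is $(1+\phi^2)/(1-\phi^2)$, so $\psi(0)=1/(1-\phi^2)$. Dividing the losses by $\mathcal I=2n^2k^2(1-\phi^2)^{-1}\{1+O(1/k)\}$ completes the proof. $\square$

### 4.2. Conclusions

Near $\phi=0$, Tables 4 and 5 of [5] report efficiencies of about 0.75 for $k=4$ and between 0.67 and 0.68 for $k=3$. These values hold for both the small blocks and the hybrid estimator, and they are close to $1-1/k$. Those blocks are too small for an asymptotic bound to apply literally. Theorem 2 shows, however, that for large blocks no bounded number of summaries of ordinary precision can improve on this order of loss.

Longer summaries do help. At $\phi=0$ we have $\psi(r)=e^{-2r}$, so each additional bit per unit length of interface divides the loss by four.

## 5. Further discussion and concluding remarks

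For short-range fields and large blocks, the form of the hybrid method is right: share some linear summaries, and then add local terms that depend on them. To the order of the interface area, nonlinear summaries and further rounds bring no improvement. The summaries should describe the interfaces, however, and their length must grow with the interface area if they are to matter.

Corollary 2 turns the choice of blocks for isotropic fields into a problem of least perimeter. Among planar tilings by cells of equal area, regular hexagons have the least interface length per cell [12], about 7% less than squares.

Several restrictions should be kept in mind.

- Efficiency means Fisher or sandwich information at a given parameter value. We have not proved a limit theorem for the root of the estimating equation (12).
- Length measures information exchanged, not arithmetic. The lower bound holds regardless of computing power. The uncoded score (12) involves only matrices of the size of a block or patch, but its coding is an existence argument, and the minimum in (5) need not be easy to compute.
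- For a single series in one dimension, the error in Theorem 1 is as large as the main term.
- Condition (E) excludes infill asymptotics and long memory. In those settings dependence at scales larger than a block remains strong, and the optimal trade-off for many blocks is open.
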